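# The Price of Non-Negativity in Black-Box Importance Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Black-box importance sampling weights a sample without knowing the proposal that produced it, and the weights are usually required to be non-negative. We ask how much accuracy a given amount of negative weight can buy. Consider test functions of Hölder smoothness $\alpha$ and proposals of Hölder smoothness $\beta<d/2$ in dimension $d$. Up to logarithms, the best non-negative weights have error $n^{-(\alpha+\beta)/d}$, and any fixed allowance of negative mass improves this by a power of $n$. The optimal exponent is a staircase function of the total negative mass $\nu$. For $d\ge2$ and $\beta\ge d/4$ we determine every step, and the jumps occur exactly at $\nu=1,\frac12,\frac13,\dots$. For rougher proposals we determine all but finitely many steps. We also find the effect of a floor $w_i\ge-\tau$, and a similar staircase for noisy evaluations.

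## 1 Introduction

Importance sampling corrects a sample from a proposal $q$ towards a target $p$ with the weights $p/q$. Many useful proposals can be simulated but not evaluated. For these, Liu and Lee (2017) proposed *black-box importance sampling*, which computes weights from the points and the target alone by minimizing a kernelized Stein discrepancy (KSD) over the probability simplex.

The simplex constraint is what separates their method from control functionals (Oates et al., 2017). Liu and Lee support it in two ways. They construct accurate reference weights that are non-negative with high probability. They also test a relaxed constraint $w_i\ge-\tau$, and find that it hurts for small samples and helps slightly for large ones. However, their reference weights are built from $q$, which a black-box method does not have. This suggests a question:

> *When the proposal is unknown, what is a given amount of negative weight worth?*

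We answer it in the minimax sense. Let the test function have smoothness $\alpha=ad$ and the proposal smoothness $\beta=bd$. If $q$ is known, or if $b\ge1/2$, non-negative weights reach the optimal exponent $a+1/2$. If $q$ is unknown and $b<1/2$, they reach only $a+b$. Weights with total negative mass at most $\nu$, where $1/m<\nu<1/(m-1)$ for an integer $m$, have optimal exponent
$$\gamma_m=(a+b)\,\frac{m+2a+1}{m+2a+2b},$$
provided $d\ge2$ and $mb\ge(a+b)(1-4b)$.

The cause is a size bias: a sampled point is itself evidence that $q$ is large at its location. Only negative weight on points with close neighbours can cancel this bias. A smaller budget must be spent on larger clusters, and these are rarer.

### Related Works

Hodgkinson et al. (2020) and Li et al. (2024) extended the KSD guarantees of Liu and Lee. Positive kernel quadrature on random nodes was studied by Hayakawa et al. (2022), Hayakawa (2026) and Neumayer et al. (2026). The last paper shows that positive weights attain the best general bound available to signed weights. These works control the error of the worst test function chosen *after* the sample is drawn. We study the mean square error of a test function fixed *before* it is drawn, as in Liu and Lee's experiments. Local errors can then cancel, and positivity has a polynomial cost.

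For unknown $q$ and a fixed integrand, Delyon and Portier (2016) beat the rate $n^{-1/2}$ when $\beta>3d/4$. Holzmann and Meister (2024) give signed weights with conditional bias $n^{-\alpha/d}$ and no smoothness condition on $q$. Abadie and Imbens (2006) analyse the bias of one family of non-negative weights, the matching estimators. We know of no earlier minimax rate in terms of the negative mass.

Several of our tools are borrowed. The two-fold control variate comes from the appendix of Liu and Lee. Bias correction by products of independent, undersmoothed estimates follows Robins et al. (2008) and Newey and Robins (2018). Perturbing the proposal and the test function together follows Robins et al. (2009), and our prior is a log-Gaussian Cox process (Møller et al., 1998).

**Preliminary and Notation.** We work on the torus $\mathbb R^d/\mathbb Z^d$. The Hölder norm $\|f\|_s$ adds the sup norms of the derivatives of order less than $s$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest ones. Its rescaled version is $\|f\|_{s,\rho}=\|f(\rho\,\cdot)\|_s$. For $\rho\le1$,
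$$\|fg\|_{s,\rho}\le C\|f\|_{s,\rho}\|g\|_{s,\rho},\qquad \|f\|_s\le\rho^{-s}\|f\|_{s,\rho}.$$
For a kernel $\Phi$, write $\Phi_\rho(u)=\rho^{-d}\Phi(u/\rho)$. We fix a smooth even probability density $H$ supported in the unit ball.

Put $L=\log n$ and $w^-=\max(-w,0)$. We write $A\lessapprox B$ if $A\le L^CB$ for large $n$, and $A\approx B$ if this holds both ways. An event has *overwhelming probability* if its complement has probability $O(n^{-D})$ for every $D$. Constants and $o(1)$ terms are uniform over proposals, test functions and weighting rules.

## 2 Background: Black-Box Weights and Their Risk

Fix $\alpha,\beta>0$ and $M>1$, and put $a=\alpha/d$, $b=\beta/d$. The target $p$ is a density with $\|p\|_\alpha\le M$. The points $x_1,\dots,x_n$ are i.i.d. from an unknown density in
$$\mathcal Q=\{q:\ q\ge1/M,\ \|q\|_\beta\le M\}.$$
A *black-box rule* returns weights with $\sum_iw_i=1$. It may use the points, the target and independent randomness, but neither $q$ nor the test function. Its risk is
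$$\mathcal R(w)=\sup_{q\in\mathcal Q}\ \sup_{\|h\|_\alpha\le1}\Big(\mathbb E_q\Big|\sum_iw_ih(x_i)-\mathbb E_ph\Big|^2\Big)^{1/2}.$$

Let $R_n(\nu,\tau)$ be the infimum of the risk over rules that always satisfy
$$\sum_iw_i^-\le\nu,\qquad w_i\ge-\tau\ \text{ for all } i. \tag{1}$$
Here $\nu<\infty$ is fixed, while $\tau\in[0,\infty]$ may depend on $n$. The first constraint is the usual stability condition $\sum_i|w_i|\le1+2\nu$. We abbreviate $R_n(\nu)=R_n(\nu,\infty)$. The Stein weights of Liu and Lee have $\nu=0$, whatever kernel and bandwidth are used.

## 3 Weights with a Negative Budget

We start with a condition that every accurate rule must satisfy. Let $\kappa_0(u)=(H*H)(2u)/(H*H)(0)$. This function is smooth, positive definite and supported in the unit ball, with $0\le\kappa_0\le\kappa_0(0)=1$. Fix an integer $S\ge1$ and radii $n^{-3}\le\eta_S\le\dots\le\eta_1$ with $n\eta_1^d\to0$. Let $Z$ be the centred stationary Gaussian field on the torus with covariance
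$$\kappa(u)=\frac1S\sum_{k=1}^S\kappa_0(u/\eta_k).$$

Given $Z$, let $x_1,\dots,x_T$ be the points, in random order, of a Poisson process with intensity
$$\Lambda=2n\,e^{\epsilon Z},\qquad \epsilon=\eta_S^\beta/L^2 .$$
Apply a rule to the first $n$ points and give the others weight zero. If $T<n$, set all weights to zero. Define the smoothed neighbour counts $c_i=\sum_{l\ne i}\kappa(x_i-x_l)\ge0$.

**Proposition 3.1.** *Every black-box rule with negative mass at most $\nu$ satisfies*
$$\Big|1+\mathbb E\sum_iw_ic_i\Big|\le L^3\,\eta_S^{-\alpha-\beta}\,\mathcal R(w)+o(1). \tag{2}$$

**Remark.** i) For non-negative weights the left side is at least one, so (2) bounds the risk from below at once.

ii) The thresholds $1/m$ can be read from (2). An accurate rule needs $\sum_iw_ic_i$ to be near $-1$ on average. Points with fewer than $m$ neighbours contribute at least $-(m-1)\nu$. If $(m-1)\nu<1$, a fixed amount of negative mass must therefore sit on clusters of $m+1$ or more points.

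### 3.1 Construction

The matching rule puts negative mass about $1/m$ on such clusters. To avoid spending the budget elsewhere, it needs a high-order kernel that is almost non-negative.

Fix an integer $N>\alpha+\beta$. Let $U(u)$ be the vector of monomials of degree at most $N$, and let $\Gamma=\int HUU^\top$. Given $\delta\in(0,1)$, for small enough $\delta'$ the kernel $K=H_{\delta'}+HU^\top\Gamma^{-1}\big(U(0)-\int H_{\delta'}U\big)$ satisfies
$$\int KU=U(0),\qquad \int|K|\le1+\delta .$$
Replacing $K$ by its even part keeps both properties.

For $t\ge1$ we use a coarse and a fine bandwidth,
$$\rho=(L^2/n)^{1/d},\qquad \eta=\rho\,t^{-1/d}.$$
Put $c_*=\min(b/4,1/8)$ and $J=\lceil1/c_*\rceil$.

**Algorithm 1** (parameters $m$, $t$ and $\theta\in\{0,1/m\}$).

1. Split the sample into a fixed number of folds of equal size $n'\asymp n$, and reserve two folds $D_0,D_1$. Each density estimate $\hat q_u(x)=\frac1{n'}\sum_iK_u(x_i-x)$ below uses a fresh fold.

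2. Let $\tilde q$ be such an estimate with $u=n^{-1/(2d)}$, clipped to $[1/M,M]$. Put $\omega_j=1/(n'\tilde q(x_j))$.

3. With this $\tilde q$ and fresh folds, form copies $V_0,\dots,V_m$ of
$$V=\frac1{\tilde q}\sum_{j=0}^J\prod_{l=1}^j\Big(1-\frac{\hat q^{(l)}_\rho}{\tilde q}\Big),\qquad\text{and put}\qquad Y=\prod_{l=1}^mV_l\,\hat q^{(l)}_\eta .$$

4. For $A\in\{D_0,D_1\}$ define the measures
$$\lambda_A=\frac1{n'}\sum_{i\in A}V_0(x_i)\delta_{x_i},\qquad \pi_A=Y\lambda_A,\qquad \mu_A=(1+\theta)\lambda_A-\theta\pi_A .$$

5. For $B\in\{D_0,D_1\}$ define the smoother $\mathcal L_Bg=\sum_{j\in B}g(x_j)\ell_j$. Here, with $U_j=U((x_j-x)/\rho)$,
$$\ell_j(x)=\omega_j\big[K_\rho(x_j-x)+H_\rho(x_j-x)\,U_j^\top\Gamma_x^{-1}\zeta_x\big],$$
$$\Gamma_x=\sum_{j\in B}\omega_jH_\rho(x_j-x)U_jU_j^\top,\qquad \zeta_x=U(0)-\sum_{j\in B}\omega_jK_\rho(x_j-x)U_j .$$

6. Summing over the two orderings $(A,B)$ of $D_0,D_1$, define weights $v_j$ by
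$$v(g)=\sum_jv_jg(x_j)=\frac12\sum_{(A,B)}\Big[\int\mathcal L_Bg+\mu_A(g-\mathcal L_Bg)\Big].$$

7. Return $w_j=v_jp(x_j)/v(p)$. If these weights are undefined or violate (1), use $\theta=0$ instead. If that also fails, return uniform weights.

The algorithm evaluates $p$ only at the sample points and does not need its normalizing constant.

**Proposition 3.2.** *(i) With $\theta=\nu=0$, Algorithm 1 satisfies*
$$\mathcal R(w)\le C(\rho^{\alpha+\beta}+\rho^{\alpha+d/2}),\qquad \mathbb E\sum_iw_i^2\le C/n .$$
*If $V_0$ is replaced by $1/q$, the term $\rho^{\alpha+\beta}$ disappears.*

*(ii) Let $\nu>1/m$, let $\delta$ be small enough, and let $1\le t^m\le n\min(1,\tau/L)$. With $\theta=1/m$,*
$$\mathcal R(w)\le C\mathcal E,\qquad \mathbb E\sum_iw_i^2\le C(t^m/n+\mathcal E^2),$$
*where $\mathcal E=\eta^{\alpha+\beta}+\rho^{\alpha+2\beta}+\rho^{\alpha}(t^m\rho^d)^{1/2}$.*

### 3.2 Convergence Rate

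Our first theorem settles the simplex for all parameters.

**Theorem 3.3.** *For all $d\ge1$ and $\alpha,\beta>0$,*
$$R_n(0)\approx n^{-a-\min(b,1/2)} .$$
*If the rule may use $q$, the minimax risk is $\approx n^{-a-1/2}$, both for non-negative and for unrestricted weights.*

In particular, when $\alpha+\beta<d/2$, every black-box rule in the simplex has polynomially larger risk than ordinary importance sampling with the true ratio $p/q$. Our main theorem describes what happens as the constraint is relaxed.

**Theorem 3.4.** *Let $d\ge2$ and $\beta<d/2$. Let $1/m<\nu<1/(m-1)$ for an integer $m\ge1$, with $1/0=\infty$. Put*
$$t_*=n^{(1-2b)/(m+2a+2b)},\qquad t=\min\{(1+n\tau)^{1/m},\,t_*\}.$$
*Then*
$$(nt)^{-a-b}\ \lessapprox\ R_n(\nu,\tau)\ \lessapprox\ (nt)^{-a-b}+n^{-a-2b}. \tag{3}$$
*If $mb\ge(a+b)(1-4b)$, the two bounds agree for every $\tau$, and*
$$R_n(\nu)\approx n^{-\gamma_m},\qquad \gamma_m=(a+b)\,\frac{m+2a+1}{m+2a+2b}.$$

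**Remark.** i) The last condition holds for every $m$ when $\beta\ge d/4$. For any $\beta>0$ it holds for all but finitely many $m$.

ii) The exponents $\gamma_m$ decrease strictly to $a+b$. So every fixed $\nu>0$ gains a power of $n$ over the simplex, while rules whose negative mass tends to zero gain no power.

iii) A floor of order $1/n$, the size of a typical weight, does not change the exponent. The gain requires a few negative weights that are polynomially larger.

### 3.3 Noisy Evaluations

In covariate shift and causal inference, the weights multiply noisy responses $h(x_i)+\xi_i$. Let the $\xi_i$ be independent of each other, of the points and of the weights, with mean zero and variance one. This adds $\mathbb E\sum_iw_i^2$ to the mean square error. Write $\tilde R_n(\nu)$ for the resulting minimax risk.

**Theorem 3.5.** *Let $d\ge1$ and $\sigma=a+b<1/2$. Then $\tilde R_n(0)\approx n^{-\sigma}$. If $1/m<\nu<1/(m-1)$ and $b(m+2\sigma)\ge\sigma(1-2\sigma)$, then*
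$$\tilde R_n(\nu)\approx n^{-\sigma(m+1)/(m+2\sigma)} .$$

For $m=1$ this is the exponent $2\sigma/(1+2\sigma)$ familiar from Robins et al. (2008, 2009). Non-negative weights computed from the covariates cannot reach it, and neither can weights whose negative mass is bounded by a constant below one.

## 4 An Example

Take Lipschitz test functions and Lipschitz proposals in dimension four, so that $a=b=1/4$. Then $\gamma_m=\frac12+\frac1{4(m+1)}$.

| Negative mass allowed | Optimal error, up to logarithms |
|---|---|
| $\nu=0$ | $n^{-1/2}$ |
| $1/4<\nu<1/3$ | $n^{-11/20}$ |
| $1/3<\nu<1/2$ | $n^{-9/16}$ |
| $1/2<\nu<1$ | $n^{-7/12}$ |
| $1<\nu<\infty$ | $n^{-5/8}$ |
| $\nu=0$, with $q$ known | $n^{-3/4}$ |

Here black-box weights beat the Monte Carlo exponent exactly when negative mass is allowed. For $\nu>1$, a floor with $n^{-1}\le\tau\le n^{-3/4}$ gives error $\approx(n^2\tau)^{-1/2}$. Increasing $\tau$ further does not improve the exponent.

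## 5 Conclusion

Non-negativity is free when the proposal is known or has $d/2$ derivatives, and otherwise it costs a power of $n$. Negative mass recovers part of this loss in discrete steps.

We have not determined the logarithmic factors, the exponent at the jump points $\nu=1/m$, or the noiseless staircase for $d=1$. For $\beta<d/4$, finitely many steps may also remain open. Algorithm 1 is designed to establish rates, and we make no claim about its performance on small samples.

# Appendix

Throughout, $n$ is large and $\Delta(h)=\sum_iw_ih(x_i)-\mathbb E_ph$.

## A The Neighbour Inequality

*Proof of Proposition 3.1.* Each partial derivative of $Z(\eta_S\,\cdot)$ has variance bounded uniformly in $n$. By Sobolev embedding and Gaussian concentration, each Hölder norm of this field on a cube of side two has tails $Ce^{-cu^2}$. A union bound gives
$$\mathbb P(\|Z\|_{s,\eta_S}>u)\le Cn^{3d}e^{-cu^2},\qquad s\in\{\alpha,\beta\}.$$
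It follows that $\mathbb E\|\Lambda\|_\infty^j\le C_jn^j$ for every $j$.

Let $\Omega_0$ be the event that both norms are at most $L$ and $T\ge n$. It has overwhelming probability. On $\Omega_0$ we have $\|Z\|_\alpha\le L\eta_S^{-\alpha}$ and $\|\epsilon Z\|_\beta\le1/L$. Hence $\Lambda\le3n$ and $q_Z=\Lambda/\int\Lambda\in\mathcal Q$.

Given $(Z,T)$, the points are i.i.d. from $q_Z$. Also $|\Delta(Z)|\le(2+2\nu)\|Z\|_\infty$ always. Therefore
$$|\mathbb E\Delta(Z)|\le L\eta_S^{-\alpha}\mathcal R(w)+o(\epsilon). \tag{4}$$

We now compute the left side. Given $Z$, the density of $(T,x_1,\dots,x_T)$ is $F(Z)=e^{-\int\Lambda}\prod_l\Lambda(x_l)/T!$. For a fixed $x$, write $Z=Z(x)\kappa(\cdot-x)+Z'$, where $Z'$ is independent of the standard normal variable $Z(x)$. For a fixed configuration, Stein's identity in this one variable gives
$$\mathbb E[Z(x)F(Z)]=\epsilon\,\mathbb E\Big[\Big(\sum_l\kappa(x-x_l)-(\kappa*\Lambda)(x)\Big)F(Z)\Big].$$

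Take $x=x_i$, multiply by $w_i$, sum over $i$, and integrate over configurations and the randomness of the rule. The bound on $\sum_i|w_i|$ justifies Fubini's theorem. Since $\mathbb E\int Zp=0$, we get
$$\mathbb E\Delta(Z)=\epsilon\,\mathbb E\sum_iw_i\big(1+c_i-(\kappa*\Lambda)(x_i)\big).$$
Here $\mathbb E\sum_iw_i=1-o(1)$, and $\mathbb E\sum_i|w_i|(\kappa*\Lambda)(x_i)\le Cn\eta_1^d=o(1)$. Dividing (4) by $\epsilon$ proves (2). ∎

We will also use the multivariate Mecke formula (Last and Penrose, 2017, Chapter 4), combined with the Poisson generating functional. For a Poisson process with intensity $\Lambda$, a function $\Psi\ge0$ and a bounded function $\varphi\ge1$,
$$\mathbb E\sum_{\substack{i_1,\dots,i_j\\ \text{distinct}}}\Psi(x_{i_1},\dots,x_{i_j})\prod_{l\notin\{i_1,\dots,i_j\}}\varphi(x_l-x_{i_1})
=\int\Psi(y)\,e^{\int(\varphi(z-y_1)-1)\Lambda(z)dz}\prod_{k=1}^j\Lambda(y_k)\,dy . \tag{5}$$

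Let $n_i(u)$ be the number of other points within distance $u$ of $x_i$. Taking $\varphi=1$ and averaging over $Z$ gives
$$\mathbb E\sum_i\binom{n_i(u)}j\le C_j\,n(nu^d)^j. \tag{6}$$
Since $k^2\le C\big[\binom km+\binom k{m+1}\big]$ for $k\ge m$, it follows that
$$\mathbb E\sum_in_i(u)^2\,\mathbf 1\{n_i(u)\ge m\}\le Cn(nu^d)^m\qquad\text{if } nu^d\le1. \tag{7}$$

## B Analysis of Algorithm 1

We prove Proposition 3.2 in three steps. For part (i), take $t=1$ throughout. Write $q_u=K_u*q$, so that $\|q_u-q\|_\infty\le Cu^\beta$.

### Step 1: The Smoother

Fix a compactly supported Lipschitz function $\Phi$. Bernstein's inequality and a union bound over a polynomially fine grid show that, with overwhelming probability, every fold $D$ satisfies
$$\sup_x\Big|\frac1{n'}\sum_{i\in D}\Phi_\rho(x_i-x)-q(x)\int\Phi\Big|\le L^{-1/4}. \tag{8}$$
Indeed, the exponent in Bernstein's inequality has order $n\rho^dL^{-1/2}=L^{3/2}$. The same argument gives $\|\tilde q-q\|_\infty\le n^{-c_*}$ with overwhelming probability.

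Call the pilot $\tilde q$ *good* if the last bound holds. Call a fold *good* if (8) holds for $|K|$, for the entries of $KU$ and $HUU^\top$, and for one function that dominates the indicator of the ball of radius two. Let $\Omega$ be the event that the pilot and all folds are good.

A good fold has $O(n\rho^d)$ points in any ball of radius $2\rho$. So on $\Omega$, uniformly in $x$,
$$V_l=1/q+o(1),\qquad \Gamma_x=\Gamma+o(1),\qquad \zeta_x=o(1).$$
Thus $\ell_j(x)=\omega_j[K_\rho(x_j-x)+o(1)H_\rho(x_j-x)]$. Using (8) again, for $j\in B$,
$$\int\ell_j,\quad \lambda_A(\ell_j),\quad \lambda_B(\{x_j\})\quad\text{all equal}\quad \omega_j(1+o(1)), \tag{9}$$
$$\sup_x\sum_{j\in B}|\ell_j(x)|\le1+\delta+o(1). \tag{10}$$

**Lemma B.1.** *If the pilot and $B$ are good, then $\|g-\mathcal L_Bg\|_{\alpha,\rho}\le C\rho^\alpha\|g\|_\alpha$.*

*Proof.* By construction $\sum_j\ell_j(x)U_j=U(0)$, so $\mathcal L_B$ locally reproduces polynomials of degree at most $N$. The entries of $\Gamma_x$, $\Gamma_x^{-1}$ and $\zeta_x$ have bounded $\|\cdot\|_{\alpha,\rho}$ norms. Hence $\|\ell_j\|_{\alpha,\rho}\le C/(n\rho^d)$.

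On a ball of radius $\rho$, let $P$ be the Taylor polynomial of $g$ at the centre, of degree $\lceil\alpha\rceil-1$. On this ball,
$$g-\mathcal L_Bg=(g-P)-\sum_j(g-P)(x_j)\,\ell_j .$$
The first term has rescaled norm at most $C\rho^\alpha\|g\|_\alpha$. The sum has $O(n\rho^d)$ nonzero terms, each with a coefficient of at most that size. ∎

### Step 2: Variance and Bias

Define $\bar\pi_A$ like $\pi_A$, but with $|K|$ in place of $K$ in the $m$ estimates $\hat q_\eta^{(l)}$. On $\Omega$ we have $|\pi_A|\le\bar\pi_A$.

**Lemma B.2.** *Given the pilot, for a fixed bounded $g$, each of $\lambda_A(g)$, $\pi_A(g)$ and $\bar\pi_A(g)$ has variance at most $C\|g\|_\infty^2t^m\rho^d$.*

*Proof.* Each is a sum of boundedly many terms $\frac1{n'}\sum_{i\in A}g(x_i)F(x_i)$. Here $F$ is a bounded function times a product of kernel averages from distinct folds. At most $m$ of these have bandwidth $\eta$, and the others have bandwidth $\rho$.

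A kernel average with bandwidth $u$ has bounded mean. Its covariance at $x,y$ is at most $Cn^{-1}(1+u^{-d}\mathbf 1\{|x-y|\le2u\})$ in absolute value. By independence, $\mathbb EF(x)^2\le Ct^m$, and $|\operatorname{Cov}(F(x),F(y))|\le C/n$ when $|x-y|>2\rho$. Conditioning on $F$, the variance of the term is at most
$$\|g\|_\infty^2\Big(\frac{Ct^m}{n'}+\iint|\operatorname{Cov}(F(x),F(y))|\,q(x)q(y)\,dx\,dy\Big)\le C\|g\|^2_\infty t^m\rho^d.\qquad∎$$

**Lemma B.3.** *For every $F$, $\ |\int F(q-q_\eta)|\le C\|F\|_\alpha\,\eta^{\alpha+\beta}$.*

*Proof.* In this proof, hats denote Fourier transforms. By Jackson's theorem, $\sum_{|\xi|\ge R}|\widehat f(\xi)|^2\le CR^{-2s}\|f\|_s^2$. The vanishing moments of $K$ give $|1-\widehat K(\eta\xi)|\le C\min(1,|\eta\xi|^N)$. Apply Parseval's identity, and then Cauchy–Schwarz on dyadic shells. This bounds the integral by
$$C\|F\|_\alpha\sum_{j\ge0}2^{-j(\alpha+\beta)}\min\big(1,(2^j\eta)^N\big).$$
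The claim follows because $N>\alpha+\beta$. ∎

Now let $\|g\|_\alpha\le C$. Condition on a good pilot and a good fold $B$, and put $r=g-\mathcal L_Bg$. The ordering $(A,B)$ contributes half of $\mu_A(r)-\int r$ to $v(g)-\int g$. By Lemmas B.1 and B.2, this quantity has variance at most $C\rho^{2\alpha}t^m\rho^d$.

For its mean, independence of the folds gives
$$\mathbb EV_l=\frac{1-(1-q_\rho/\tilde q)^{J+1}}{q_\rho}=\frac1{q_\rho}+O(1/n). \tag{11}$$
Put $y=q/q_\rho$ and $z=q_\eta/q_\rho$, both of which are $1+O(\rho^\beta)$. Then
$$\mathbb E\mu_A(r)-\int r=\int r\,\big[y(1+\theta-\theta z^m)-1\big]+O(\rho^\alpha/n).$$

For $\theta=0$ the bracket is $O(\rho^\beta)$. If in addition $V_0$ is replaced by $1/q$, there is no bias.

For $\theta=1/m$ the bracket is $y-z+O(\rho^{2\beta})$, and $y-z=(q-q_\eta)/q_\rho$. Since $\|1/q_\rho\|_{\alpha,\rho}\le C$, Lemma B.1 gives $\|r/q_\rho\|_\alpha\le C$. So Lemma B.3 bounds $|\int r(y-z)|$ by $C\eta^{\alpha+\beta}$.

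Adding the two orderings, we obtain
$$\mathbb E\Big[\mathbf 1_\Omega\Big(v(g)-\int g\Big)^2\Big]\le C\mathcal E^2. \tag{12}$$
For $\theta=0$, the same holds with $\mathcal E$ replaced by the risk bound in part (i).

### Step 3: Meeting the Budget

By (9), on $\Omega$ the weight of $j\in B$ satisfies
$$2v_j=\mu_B(\{x_j\})+\int\ell_j-\mu_A(\ell_j)=\omega_j(1+o(1))-\theta\pi_B(\{x_j\})+\theta\pi_A(\ell_j). \tag{13}$$

*The case $\theta=0$.* On $\Omega$ the weights in (13) are positive and $O(1/n)$. Lemma B.1 gives $|v(g)-\int g|\le C\rho^\alpha\|g\|_\alpha$, so $v(p)=1+o(1)$. The error is $\Delta(h)=v(g)/v(p)$ with $g=p\,(h-\mathbb E_ph)$, and $\int g=0$. Off $\Omega$ the error is bounded. Part (i) now follows from (12). We also record that $|\Delta(h)|\le C\rho^\alpha$ on $\Omega$.

*The case $\theta=1/m$.* Let $\Omega'$ be the event that, for both choices of $A$,
$$\pi_A(1)\ge1-\delta,\qquad \max\{\bar\pi_A(1),\bar\pi_A(p)\}\le(1+\delta)^m+\delta .$$
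Given a good pilot, (11) shows that $\pi_A(1)$ has mean $1+o(1)$. Similarly, $\bar\pi_A(1)$ and $\bar\pi_A(p)$ have mean $(\int|K|)^m+o(1)$. Lemma B.2 and Chebyshev's inequality give $\mathbb P(\Omega\setminus\Omega')\le Ct^m\rho^d$.

On $\Omega\cap\Omega'$, we use $\sum_j\ell_j=1$ and (10) to get
$$2\sum_{j\in B}\big(\pi_A(\ell_j)\big)^-=\sum_{j\in B}|\pi_A(\ell_j)|-\pi_A(1)\le(1+2\delta)\bar\pi_A(1)-\pi_A(1)\le C_m\delta .$$
Together with (13), this gives
$$\sum_jp(x_j)v_j^-\le\frac1m+C_{m,M}\,\delta .$$
Each $\mu_A$ has bounded total variation on this event, so Lemma B.1 gives $v(p)=1+o(1)$. The negative mass is therefore below $\nu$ when $\delta$ is small.

On $\Omega$, the bound on local point counts gives $|\hat q_\eta^{(l)}|\le Ct$. Hence $|Y|\le Ct^m$, and (13) gives $|v_j|\le Ct^m/n\le C\tau/L$. Both constraints in (1) thus hold on $\Omega\cap\Omega'$.

It remains to add up the error, which never exceeds $2+2\nu$. The complement of $\Omega$ is negligible. On $\Omega$ there are three cases.

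- The weights with $\theta=1/m$ are returned and $v(p)\ge1/2$. Then $|\Delta(h)|\le2|v(g)|$, and (12) applies.
- They are returned and $v(p)<1/2$. This has probability at most $C\mathcal E^2$, by (12) with $g=p$.
- They are rejected. Then $\Omega'$ fails and the weights with $\theta=0$ are returned. The contribution to the mean square error is at most $C\rho^{2\alpha}t^m\rho^d$.

This proves $\mathcal R(w)\le C\mathcal E$. In the first and third cases, $\sum_iw_i^2\le(1+2\nu)\max_i|w_i|\le Ct^m/n$. In all other cases $\sum_iw_i^2$ is bounded. This proves (ii). ∎

## C Convergence Rate

### C.1 Proof of Theorem 3.3

The upper bounds are Proposition 3.2(i). For non-negative black-box weights, Proposition 3.1 with $S=1$ and $\eta_1^d=1/(nL)$ gives $\mathcal R(w)\gtrapprox n^{-a-b}$.

The lower bound $cn^{-a-1/2}$ for all rules is due to Bakhvalov (1959), and we recall the argument. Take $q=1$. In a cube where $p\ge1/2$, place $2n$ disjoint non-negative bumps of width $cn^{-1/d}$ and height $c'n^{-a}$. Let $h$ be their sum with independent random signs. At least $n$ bumps contain no sample point, so their signs do not affect the estimate. Each of them adds at least $c''n^{-2a-2}$ to the mean square error. ∎

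### C.2 Proof of Theorem 3.4

**Upper bound.** If $t\le L^2$, use Proposition 3.2(i). Otherwise $n\tau\ge1$, and part (ii) applies with $t/L^2$ in place of $t$. It gives
$$R_n(\nu,\tau)\lessapprox(nt)^{-a-b}+n^{-a-2b}+n^{-a-1/2}t^{m/2}.$$
The first and third terms are equal at $t=t_*$, so the third can be dropped for $t\le t_*$. The second can be dropped when $t_*^{a+b}\le n^b$, which is equivalent to $mb\ge(a+b)(1-4b)$. Finally, $(nt_*)^{-a-b}=n^{-\gamma_m}$.

**Lower bound from the floor.** Put $c_0=1-(m-1)\nu>0$, and suppose that $t=(1+n\tau)^{1/m}\le t_*$. Use Proposition 3.1 with $S=1$ and $\eta_1^d=1/(ntL)$, and write $n_i=n_i(\eta_1)$. Since $0\le c_i\le n_i$,
$$1+\sum_iw_ic_i\ge c_0-\sum_iw_i^-\,n_i\,\mathbf 1\{n_i\ge m\}. \tag{14}$$
By (7), the last sum has mean at most $C\tau n(tL)^{-m}=o(1)$. Hence (2) gives $\mathcal R(w)\gtrapprox(nt)^{-a-b}$.

**Lower bound from the mass.** It remains to show $\mathcal R(w)\gtrapprox(nt_*)^{-a-b}$ without using the floor. A rule could try to cancel the weight of a cluster with weights on nearby points. We exclude this by working at several scales, most of which separate the cluster from the other points.

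#### Step 1: Separating the Clusters

Set $\eta_1^d=1/(nt_*)$ and $\eta_{k+1}=\eta_k/(4L^2)$. For the rest of this proof, let $\rho=1/\lceil(nL)^{1/d}\rceil$.

Since $t_*$ is a positive power of $n$, (6) gives a constant $N_0\ge m$, independent of $S$, such that
$$\mathbb P\big(\max_in_i(2L\eta_1)>N_0\big)\le n^{-4}.$$
Choose $S$ so that $\nu N_0^2/S\le c_0/2$, and use Proposition 3.1 with the radii $\eta_1,\dots,\eta_S$.

Let $\Omega_1$ be the part of $\Omega_0$ on which $n_i(2L\eta_1)\le N_0$ and $n_i(\sqrt d\rho)\le L$ for all $i$. When $\Lambda\le3n$, formula (5) bounds the probability that the second condition fails by $3n(C/L)^{\lfloor L\rfloor}$. So $\mathbb P(\Omega_1^c)\le2n^{-4}$. As $c_i\le T$ and $\mathbb ET^2\le Cn^2$, the event $\Omega_1^c$ contributes $o(1)$ to $\mathbb E\sum_iw_ic_i$.

Call a nonempty set $G$ of points a *$k$-cluster* if its diameter is at most $\eta_k/L$ and all other points are at distance at least $L\eta_k$ from it. Distinct $k$-clusters are disjoint.

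If no distance $|x_l-x_i|$ lies in $[\eta_k/(2L),\,2L\eta_k)$, then the points within $\eta_k/(2L)$ of $x_i$ form a $k$-cluster. These $S$ intervals are disjoint. Hence, on $\Omega_1$, each point belongs to a $k$-cluster for all but at most $N_0$ values of $k$.

#### Step 2: A Test Function for the Large Clusters

Let $\chi$ be a smooth function supported in the unit ball and equal to one near the origin. For a cluster $G$, let $x_G$ be its point of smallest index, and define
$$f_G(x)=\chi\Big(\frac{x-x_G}\rho\Big)\prod_{\substack{x_l\notin G\\|x_l-x_G|\le\rho}}\Big(1-\frac{(x-x_G)\cdot(x_l-x_G)}{|x_l-x_G|^2}\Big).$$
This function vanishes at all points outside $G$. On $\Omega_1$, its value at a point of $G$ is a product of at most $L$ factors $1+O(L^{-2})$, and so equals $1+o(1)$. Put
$$f=\frac1S\sum_{k=1}^Sf^{(k)},\qquad f^{(k)}=\sum_{G\text{ a }k\text{-cluster}}(|G|-m)_+\,f_G .$$

Write $c_i=\frac1S\sum_kc_i^{(k)}$, where $c_i^{(k)}=\sum_{l\ne i}\kappa_0((x_i-x_l)/\eta_k)$. On $\Omega_1$, if $x_i$ lies in a $k$-cluster $G$, then $c_i^{(k)}=|G|-1+o(1)$, and therefore
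$$c_i^{(k)}-f^{(k)}(x_i)=\min(|G|,m)-1+o(1).$$
Otherwise $f^{(k)}(x_i)=0$ and $0\le c_i^{(k)}\le N_0$. Averaging over $k$ gives
$$-o(1)\le c_i-f(x_i)\le m-1+N_0^2/S+o(1).$$
Multiply by $w_i$ and sum, using $\sum_iw_i^-\le\nu$ and $\sum_i|w_i|\le1+2\nu$. On $\Omega_1$ this yields
$$1+\sum_iw_ic_i\ge\frac{c_0}2-|\Delta(f)|-|\mathbb E_pf|-o(1). \tag{15}$$

#### Step 3: Bounding the Error on This Function

Let $s=\lceil\alpha\rceil+d+1$. For a large constant $C_1$, define $\varphi(u)=(C_1\rho/|u|)^2$ when $\eta_S\le|u|\le\rho$, and $\varphi(u)=1$ otherwise. The product inequality for Hölder norms gives
$$\|f_G\|_{s,\rho}^2\le CW_G,\qquad W_G=\prod_{x_l\notin G}\varphi(x_l-x_G)\ge1 .$$
Because $d\ge2$, we have $n\int(\varphi-1)\le Cn\rho^dL\le C$. This is the only use of the assumption on the dimension.

On $\Omega_1$, each cluster that appears in $f$ has between $m+1$ and $N_0+1$ points, all within $\eta_1$ of $x_G$. Apply (5) for each size, conditionally on a field $Z$ with $\Lambda\le3n$. Summing over these clusters,
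$$\mathbb E\Big[\mathbf 1_{\Omega_1}\sum_GW_G\Big]\le Cn(n\eta_1^d)^m=Cn\,t_*^{-m}. \tag{16}$$
In particular, $\mathbb E[\mathbf 1_{\Omega_1}|\mathbb E_pf|]\le C\rho^dn\,t_*^{-m}=o(1)$.

The function $f$ depends on the sample, so the risk bound does not apply to it directly. We expand it in fixed functions. Partition the torus into cubes $I$ of side $\rho$, and write $f=\sum_If_I$, where $f_I$ collects the terms with $x_G\in I$. Each $f_I$ is supported in the concentric cube $3I$, and has $O(L)$ terms on $\Omega_1$. So (16) gives
$$\mathbb E\Big[\mathbf 1_{\Omega_1}\sum_I\|f_I\|_{s,\rho}^2\Big]\le CLn\,t_*^{-m}. \tag{17}$$

Let $e_{I,\xi}$, for $\xi\in\mathbb Z^d$, be the Fourier exponentials of $5I$, multiplied by a rescaled smooth cutoff that equals one on $3I$ and is supported in $5I$. Then
$$f_I=\sum_\xi f_{I,\xi}\,e_{I,\xi},\qquad |f_{I,\xi}|\le C(1+|\xi|)^{-s}\|f_I\|_{s,\rho}.$$

For any choice of signs, $\|\sum_I\pm e_{I,\xi}\|_\alpha\le C\rho^{-\alpha}(1+|\xi|)^{\lceil\alpha\rceil}$. Apply the risk bound to the real and imaginary parts of this sum, conditionally on $(Z,T)$. Averaging over independent signs gives
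$$\mathbb E\Big[\mathbf 1_{\Omega_0}\sum_I|\Delta(e_{I,\xi})|^2\Big]\le C\rho^{-2\alpha}(1+|\xi|)^{2\lceil\alpha\rceil}\,\mathcal R(w)^2 .$$

For each $\xi$, combine this with (17) by Cauchy–Schwarz. Since $\sum_\xi(1+|\xi|)^{-d-1}<\infty$, we obtain
$$\mathbb E[\mathbf 1_{\Omega_1}|\Delta(f)|]\le C\rho^{-\alpha}(Ln\,t_*^{-m})^{1/2}\,\mathcal R(w).$$

Finally, insert this into (15) and compare with (2). As $\eta_S\approx\eta_1$,
$$1\lessapprox\mathcal R(w)\big[(nt_*)^{a+b}+n^{a+1/2}t_*^{-m/2}\big].$$
The two terms in the bracket are equal, which completes the proof. ∎

### C.3 Proof of Theorem 3.5

The case $\nu=0$ follows from Theorem 3.3 and Proposition 3.2(i).

For the other case, put $t=n^{(1-2\sigma)/(m+2\sigma)}$, so that
$$(nt)^{-\sigma}=(t^m/n)^{1/2}=n^{-\sigma(m+1)/(m+2\sigma)}.$$
The hypothesis on $b$ says that $n^{-a-2b}$ is no larger than this quantity. The upper bound therefore follows from Proposition 3.2(ii).

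For the lower bound, let a rule have noisy risk $\tilde{\mathcal R}\ge\mathcal R(w)$. Use Proposition 3.1 with $S=1$ and $\eta_1^d=1/(nt)$. Taking $h=0$ shows that $\mathbb E\sum_iw_i^2\le\tilde{\mathcal R}^2+O(n^{-2})$ in this experiment. By Cauchy–Schwarz and (7), the last sum in (14) has mean at most $C\tilde{\mathcal R}\,(n/t^m)^{1/2}+o(1)$. Now (2) gives
$$1\lessapprox\tilde{\mathcal R}\,\big[(nt)^{\sigma}+(n/t^m)^{1/2}\big],$$
which is the required bound. ∎
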